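\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\usepackage{times}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\LARGE The price of marker selection in estimates of individual admixture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Individual admixture is often estimated from a panel of $M$ markers, picked from $L$ candidates using the same reference database (at least $N$ individuals per population) that supplies the allele frequencies. We study the cost of this double use for independent bi-allelic markers with frequencies bounded away from $0$ and $1$, and for panels that separate the populations. The usual estimator is as good as one with known frequencies if $N\gg M\log(eL/M)$. Below this threshold, its error bars can have coverage tending to zero. Our main result shows that, after a correction, the cost depends on the number of possible selection \emph{rules} instead of the number of possible panels. Suppose that the panel results from one of $e^H$ known rules, each of which judges a marker by its own allele counts, and that $N\ge C\log^2(LN)$. Then an explicit estimator, using the counts of all candidates, differs from the maximum likelihood estimator with known frequencies by $O((1+H)\log^2(LN)/(NM))$ in mean square, however the rule was chosen. A minimax lower bound for two populations shows that the term $H/(NM)$ cannot be avoided in general. For rankings by a known quasi-convex score such as $F_{ST}$, a second estimator needs only the panel and its cut-off, and loses nothing asymptotically as soon as $N\gg\log(eL/M)$.
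\end{abstract}

\section{Introduction}
The admixture model describes a genome by the fractions $q=(q_1,\dots,q_K)$ that it inherits from $K$ populations \citep{Pritchard2000,Alexander2009}. In forensic genetics and in wildlife management, this individual admixture (IA) is estimated from a small panel of ancestry informative markers. Such a panel is found by screening many candidates for large frequency differences \citep{Rosenberg2003,Kidd2014,PGLB2020}. Since few reference databases are available, the individuals used for screening are often the ones from which the allele frequencies are taken afterwards.

The uncertainty of IA estimates has been studied for markers that are fixed in advance. \cite{Pfaff2004} compute the information in $M$ markers with known frequencies. \cite{PR2022} add a central limit theorem for a finite reference database, turn both into error bars, and conclude that more markers reduce uncertainty more efficiently than more reference individuals. \cite{Heinzel2025} treats consistency and the boundary of the simplex, and \cite{Dette2026} develop a test for ancestry from a single population.

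Selection changes the problem. A marker can enter the panel because sampling error has exaggerated its frequency difference, and such errors do not average out over the panel. In assignment studies this is known as high-grading bias \citep{Anderson2010,Waples2010}. The standard remedy is to withhold individuals from the screening. We ask what can be done once the panel has been chosen using the whole database: \emph{how large must this database be in order to estimate $q$ as accurately as with known allele frequencies?}

Let $L$ be the number of candidates and $N$ the smallest sample size among the reference populations. We assume independent bi-allelic markers, frequencies bounded away from $0$ and $1$, and a panel that separates the populations. The answer depends on what is known about the selection.
\begin{enumerate}
\item If nothing is known, $N\gg M\log(eL/M)$ is sufficient, and no correction is needed. If $1\ll\log(L/M)\ll N\ll M\log(L/M)$, the usual error bars can have coverage tending to zero, even for a plain ranking by frequency difference (Proposition~\ref{P1}).
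\item Suppose that the panel results from one of $e^H$ known rules, each of which accepts or rejects a marker according to its own counts. The rules are otherwise arbitrary, and the choice among them may depend on the whole database. Then $N\gg(1+H)\log^2(LN)$ is sufficient (Theorem~\ref{T1}, our main result). For two populations and a least favourable set of rules, no estimator keeps the rate $M^{-1/2}$ if $N\ll H$ (Theorem~\ref{T2}).
\item If markers were ranked by a known quasi-convex score, $N\gg\log(eL/M)$ is sufficient. The correction uses only the panel and the cut-off of the ranking, and its estimating equation is exactly unbiased for all $L,M,N$ (Theorem~\ref{T3}).
\end{enumerate}

Let us describe the earlier work behind these results. Bounds on selection bias in terms of the number of possible outcomes, as in the first half of 1., are standard; see \cite{Berk2013} and \cite{RussoZou2020}. The idea of correcting for selection with the help of neighbouring counts goes back to \cite{Good1953} and to the $u,v$-method of Robbins; see \cite{RobbinsZhang1988} and \cite{Zhang2005}, and \cite{Efron2011} for the empirical Bayes view. That method, which treats one given rule, is the closest relative of Theorem~\ref{T1}. What we add is a version for binomial counts whose variance per selected marker is of order $1/N$ up to logarithms, for every rule and however rarely it accepts. This allows us to treat exponentially many rules at once. Its construction uses polynomial approximation, as does bias reduction in \cite{Jiao2015} and \cite{WuYang2016}. Theorem~\ref{T3} combines conditioning on the selection event \citep{Zollner2007,Lee2016} with leave-one-out weights, as in \cite{Angrist1999} and in the spirit of the unbiased $f$-statistics of \cite{Patterson2012}.

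\begin{remark}[Notation]
We write $\mathbb S$ for the probability simplex in $\mathbb R^K$, $\mathbb S^\circ$ for its relative interior, $e_k$ for the unit vectors, $1=(1,\dots,1)^\top$, and $|\cdot|$ for the Euclidean norm. The weights of $\Bin(n,u)$ are $B_{n,u}(y)$, and $\E[Z;F]:=\E[Z\ind_F]$. Positive constants $c,C,C_0,\dots$ depend only on $K$ and on the numbers $\beta,\lambda$ introduced below. The values of $c$ and $C$ may change from line to line.
\end{remark}

\section{Model and main results}

\begin{definition}[Admixture model with selected markers]\label{D1}
Let $K\ge2$, $1\le M\le L$, $q\in\mathbb S$ and $p_m=(p_{km})_k\in[0,1]^K$ for $m=1,\dots,L$. The database holds $N_k\geq 1$ diploid individuals from population $k$. Put $n_k:=2N_k$ and $N:=\min_kN_k$. The reference counts and the test genotypes,
\[
Y_{km}\sim\Bin(n_k,p_{km}),\qquad X_m\sim\Bin(2,\langle q,p_m\rangle),
\]
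are all independent. Thus $Y_m=(Y_{km})_k$ lies in $\Gamma:=\prod_k\{0,\dots,n_k\}$. We write $y/n:=(y_k/n_k)_k$ and $P_m:=Y_m/n$.

A \emph{selection procedure} returns a \emph{panel} $S\subseteq\{1,\dots,L\}$ with $M$ elements, as a function of $Y$ and of an auxiliary random variable $\xi$ independent of $(X,Y)$. We observe $Y$, $S$ and $(X_m)_{m\in S}$.
\end{definition}

\begin{assumption}\label{A1}
For a known $\beta\in(0,1/2)$, all $p_{km}$ lie in $[\beta,1-\beta]$.
\end{assumption}

\noindent
This assumption is in force unless stated otherwise. In addition, $q$ can only be estimated if the panel separates the populations. We fix $\lambda>0$ and state our bounds on the event
\[
\mathcal I:=\Big\{\frac1M\sum_{m\in S}\langle h,p_m\rangle^2\ge\lambda|h|^2\ \text{ for all $h$ with }\langle h,1\rangle=0\Big\}.
\]
This is a quantitative form of Assumption~2 in \cite{PR2022}. None of our estimators uses $\lambda$. Throughout,
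\[
\eps:=\sqrt{\log(eL/M)/N}.
\]

\subsection{Estimating $q$ via likelihood equations}
For $\alpha\in[0,1]^K$, let $[\alpha]$ be the nearest point of $[\beta/2,1-\beta/2]^K$. For $\eta\in\mathbb S$ and $x\in\{0,1,2\}$, set
\[
w(\eta,\alpha):=\frac{[\alpha]}{\langle\eta,[\alpha]\rangle(1-\langle\eta,[\alpha]\rangle)},\qquad
g(\eta,\alpha,x):=(x-2\langle\eta,\alpha\rangle)\,w(\eta,\alpha).
\]
These functions and their first two derivatives in $\eta$ are bounded by $C$ and are $C$-Lipschitz in $\alpha$. We use this without further mention.

We call $\eta\in\mathbb S$ a \emph{root} of a continuous map $U:\mathbb S\to\mathbb R^K$ if $\langle U(\eta),\zeta-\eta\rangle\le0$ for all $\zeta\in\mathbb S$. Roots are the fixed points of the map that sends $\eta$ to the projection of $\eta+U(\eta)$ on $\mathbb S$, so they exist by Brouwer's theorem. If there are several, any one may be taken. Along $\mathbb S$,
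\[
U^0(\eta):=\frac1M\sum_{m\in S}g(\eta,p_m,X_m)
\]
is the gradient of the concave log-likelihood, divided by $M$. Its root $\hat q$ is therefore the ML-estimator with known allele frequencies. This is our benchmark.

\begin{lemma}[Comparison with the benchmark]\label{L1}
We have $\E[|\hat q-q|^2;\mathcal I]\le C/M$. If $Q$ is a root of a random continuous map $U$ and $R:=U-U^0$, then
\begin{equation}\label{eq:comp0}
2\lambda|Q-\hat q|\le|R(Q)|\quad\text{on }\mathcal I.
\end{equation}
If moreover $R$ is $\Delta$-Lipschitz, where $\Delta$ is a function of $(Y,\xi)$, then
\begin{equation}\label{eq:comp}
\E[|Q-\hat q|^2;\mathcal I]\le C\Big(\E|R(q)|^2+\frac{\E\Delta^2}{M}+\P(\Delta>\lambda)\Big).
\end{equation}
\end{lemma}

\begin{proof}
The derivative of $f\mapsto(x-2f)/(f(1-f))$ equals $-x/f^2-(2-x)/(1-f)^2\le-2$. Hence, on $\mathcal I$,
\[
2\lambda|\eta-\zeta|^2\le\langle U^0(\zeta)-U^0(\eta),\eta-\zeta\rangle,\qquad \eta,\zeta\in\mathbb S.
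\]
For $(\eta,\zeta)=(\hat q,q)$, the root property gives $2\lambda|\hat q-q|\le|U^0(q)|$. Given $(Y,\xi)$, the summands of $U^0(q)$ are independent, bounded and centred. So $\E[|\hat q-q|^2\mid Y,\xi]\le C/M$ on $\mathcal I$. For $(\eta,\zeta)=(Q,\hat q)$, the two root properties bound the right hand side by $\langle R(Q),Q-\hat q\rangle$, which gives \eqref{eq:comp0}. Finally, $|R(Q)|\le|R(q)|+\Delta|Q-\hat q|+\Delta|\hat q-q|$. On $\mathcal I\cap\{\Delta\le\lambda\}$ it follows that
$\lambda|Q-\hat q|\le|R(q)|+\Delta|\hat q-q|$. Squaring, conditioning on $(Y,\xi)$, and using $|Q-\hat q|^2\le2$ on $\{\Delta>\lambda\}$ yields \eqref{eq:comp}.
\end{proof}

\begin{lemma}[Frequency errors on the panel]\label{L2}
For every selection procedure, $D:=(\frac1M\sum_{m\in S}|P_m-p_m|^2)^{1/2}$ satisfies
\[
\E\exp(NMD^2)\le\exp(CNM\eps^2),\qquad \E D^2\le C\eps^2.
\]
\end{lemma}

\begin{proof}
Hoeffding's inequality states that
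\begin{equation}\label{eq:hoeff}
\P(|P_{km}-p_{km}|\ge t)\le2e^{-4Nt^2}.
\end{equation}
Thus $\E\exp(N(P_{km}-p_{km})^2)\le2$. Summing over all possible panels gives $\E\exp(NMD^2)\le\binom LM2^{KM}\le(2^KeL/M)^M$. The second claim follows from Jensen's inequality.
\end{proof}

\noindent
The \emph{plug-in estimator} $Q^{\rm pl}$ is a root of
\[
U^{\rm pl}(\eta):=\frac1M\sum_{m\in S}g(\eta,P_m,X_m).
\]
It is the estimator of \cite{PR2022} whenever $[P_m]=P_m$ on the panel. By \eqref{eq:hoeff}, this has probability tending to one if $N\to\infty$ and $\log L=o(N)$.

\begin{proposition}[The plug-in estimator after selection]\label{P1}\mbox{}
\begin{enumerate}
\item For every selection procedure, $\E[|Q^{\rm pl}-\hat q|^2;\mathcal I]\le C\eps^2$.
\item Let $K=2$, $N_1=N_2$, $\beta=1/8$, and $q=p_m=(3/4,1/4)$ for all $m$. Select the $M$ markers with the largest $P_{1m}-P_{2m}$, with ties broken by index. If $L/M\to\infty$, $\eps\to0$ and $M\eps^2\to\infty$, then
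\[
\P(|Q^{\rm pl}-q|\ge c\eps)\to1.
\]
In particular, any region of diameter $O_P(M^{-1/2})$ containing $Q^{\rm pl}$ covers $q$ with probability tending to zero.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $|U^{\rm pl}-U^0|\le CD$ on $\mathbb S$, 1.\ follows from \eqref{eq:comp0} and Lemma~\ref{L2}.

For 2., put $\delta_m:=P_{1m}-P_{2m}-\frac12$ and $\sigma_m:=P_{1m}+P_{2m}-1$. The variables $Y_{1m}$ and $2N-Y_{2m}$ are independent and $\Bin(2N,3/4)$, and their sum is $3N+2N\delta_m$. By Stirling's formula, $\P(\delta_m\ge x)\ge ce^{-CNx^2}$ for $0\le x\le c$. For a small constant $c_1$, the expected number of candidates with $\delta_m\ge c_1\eps$ is thus at least $c\sqrt{LM}\gg M$. So all selected markers have $\delta_m\ge c_1\eps$, with probability tending to one. Given all $\delta_m$, the $\sigma_m$ are independent and symmetric, whence $\E(\sum_{m\in S}\sigma_m)^2\le2M\E D^2\le CM\eps^2$. Now $\langle q,P_m-p_m\rangle=\delta_m/4+\sigma_m/2$. With $h=(1,-1)$, we obtain
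\[
\langle h,U^{\rm pl}(q)\rangle=-\frac{\langle h,w(q,p_1)\rangle}{2M}\sum_{m\in S}\delta_m+O_P(\eps^2+M^{-1/2}).
\]
The remainder is $o_P(\eps)$, so this is at most $-c\eps$ with probability tending to one. Here $\mathcal I$ holds surely with $\lambda=1/8$. By 1.\ and Lemma~\ref{L1}, $Q^{\rm pl}$ is consistent. With probability tending to one it is interior, and then $\langle h,U^{\rm pl}(Q^{\rm pl})\rangle=0$. Since $U^{\rm pl}$ is $C$-Lipschitz, the claim follows.
\end{proof}

\subsection{Correcting for a rule chosen from the data}
We now describe what may be known about a selection procedure.

\begin{definition}[Rules]\label{D2}
A \emph{rule} is a tuple $A=(A_1,\dots,A_L)$ of arbitrary subsets of $\Gamma$. It accepts the markers $S(A):=\{m:Y_m\in A_m\}$. A selection procedure is \emph{compatible} with a non-random set $\mathcal A$ of rules if, almost surely, $S=S(A)$ for some $A\in\mathcal A$, which may depend on $(Y,\xi)$.
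\end{definition}

For example, a ranking by a given score is compatible with a set of at most $L|\Gamma|$ rules, one for each possible cut-off, although it may return any of $\binom LM$ panels. More examples are in Section~\ref{S32}. The estimator below uses $\mathcal A$, but needs neither the procedure nor the rule that was actually applied.

The conditional mean of $MU^{\rm pl}(q)$ given $(Y,\xi)$ is $2\sum_{m\in S}\langle q,p_m-P_m\rangle w(q,P_m)$. We estimate it from the candidates that a rule would have accepted if their counts had been slightly different. Put
\[
\ell:=\lceil\log(2LN)\rceil,\qquad b:=\lfloor\sqrt N/\ell\rfloor,
\]
and assume $N\ge C_0\ell^2$ for a large constant $C_0$. Then $N$, $\ell$ and $b$ are as large as we wish, and $\eps^2\le2\ell/N\le 2/b^2$. For $u\in(0,1)$, let
\[
\varphi_u(t):=\frac{ue^t}{1-u+ue^t}-u
\]
be the change in $u$ when its logit is shifted by $t$. Define coefficients $\gamma_i(u)$ and $d_j(u)$ by
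\[
\varphi_u\Big(\frac{\arsinh x}{b}\Big)=\sum_{i\ge1}\gamma_i(u)x^i,\qquad
\sum_{i=1}^{\ell}\gamma_i(u)\sinh(bt)^i=\sum_{|j|\le\ell b}d_j(u)e^{jt}.
\]
For integers $z$ with $u:=z/n_k\in[\beta/2,1-\beta/2]$ and $|j|\le\ell b$, set
\[
\kappa_k(z,j):=d_j(u)\,\frac{B_{n_k,u}(z)}{B_{n_k,u}(z+j)},
\]
and let $\kappa_k(z,j):=0$ otherwise. This is well defined since $\ell b\le\sqrt N\le\beta n_k/4$. For a function $v$ on $\Gamma$, extended by zero, let
\[
T_kv(y):=\sum_j\kappa_k(y_k-j,j)\,v(y-je_k).
\]
Now let $\hat A$ be the first rule, in some fixed order of $\mathcal A$, with $S(\hat A)=S$. With $v_{m,\eta}^A(y):=\ind_{A_m}(y)w(\eta,y/n)$, define
\begin{equation}\label{eq:UA}
U^{\mathcal A}(\eta):=U^{\rm pl}(\eta)-\frac2M\sum_{m=1}^L\sum_{k=1}^K\eta_k\,T_kv^{\hat A}_{m,\eta}(Y_m).
\end{equation}

\begin{theorem}[The price of selection]\label{T1}
Let Assumption~\ref{A1} hold, let $N\ge C_0\ell^2$, and let $\mathcal A$ be a set of at most $e^H$ rules. Let $Q^{\mathcal A}$ be a root of $U^{\mathcal A}$ if $H\le M$, and $Q^{\mathcal A}:=Q^{\rm pl}$ otherwise. Then, for all $q\in\mathbb S$ and all selection procedures compatible with $\mathcal A$,
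\[
\E\big[|Q^{\mathcal A}-\hat q|^2;\mathcal I\big]\le\frac CM\cdot\frac{(1+H)\log^2(2LN)}{N}.
\]
\end{theorem}

\noindent
The sum in \eqref{eq:UA} has $L$ terms, and $L$ may be far larger than $M$. The next lemma shows that each term has negligible bias, and that its size is proportional to the probability of accepting the marker. For $F\subseteq\Gamma$, write
\[
T^*_F(y):=\sum_{k,j}|\kappa_k(y_k-j,j)|\,\ind_F(y-je_k).
\]

\begin{lemma}[The correction at a single marker]\label{L3}
Let $N\ge C_0\ell^2$, $F\subseteq\Gamma$ and $|v|\le\ind_F$. Then $T_F^*\le C/b$ and, for all $k,m$,
\begin{gather}
\E T_F^*(Y_m)\le\frac Cb\big(\P(Y_m\in F)+e^{-\ell}\big),\label{eq:size}\\
\big|\E\,T_kv(Y_m)-\E[(p_{km}-P_{km})v(Y_m)]\big|\le Ce^{-\ell}.\label{eq:bias}
\end{gather}
\end{lemma}

\begin{proof}
We have $\varphi_u(t)=u(1-u)(e^t-1)/(1+u(e^t-1))$. For complex $|t|\le1/2$, this has modulus at most $1$, since $|e^t-1|\le2/3$. By Cauchy's estimate, its $r$th Taylor coefficient is at most $2^r$ in modulus. Up to sign, $\arsinh$ has the same coefficients as $\arcsin$, and the latter are non-negative with sum $\pi/2$. Hence $|\gamma_i(u)|\le\gamma_i^*$, where
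\[
\sum_{i\ge1}\gamma_i^*x^i:=\sum_{r\ge1}\Big(\frac{2\arcsin x}b\Big)^r,\qquad\sum_{i\ge1}\gamma^*_i\le\frac{2\pi}b.
\]
In particular, the expansion defining $\gamma_i(u)$ is valid for $|x|\le1$. It also follows that $|d_j(u)|\le d_j^*$, where
\begin{equation}\label{eq:dstar}
\sum_jd_j^*e^{jt}:=\sum_{i=1}^\ell\gamma_i^*\cosh(bt)^i\le\frac{2\pi}b\,e^{\ell b^2t^2/2}.
\end{equation}
For $u=z/n_k\in[\beta/2,1-\beta/2]$ and $|i|\le\sqrt N$,
\[
\frac{B_{n_k,u}(z+i+1)}{B_{n_k,u}(z+i)}=\frac{1-i/(n_k-z)}{1+(i+1)/z},
\]
and the logarithm of this ratio is at most $C/\sqrt N$ in modulus. Multiplying at most $\sqrt N$ such ratios gives $|\kappa_k(z,j)|\le Cd_j^*$. With $t=0$ in \eqref{eq:dstar}, we get $T_F^*\le C/b$.

Fix $k,m$ and write $\theta:=p_{km}$. Shifting the summation variable,
\begin{equation}\label{eq:shift}
\E\,T_kv(Y_m)=\sum_{y\in\Gamma}v(y)\prod_{l\ne k}B_{n_l,p_{lm}}(y_l)\;\sum_j\kappa_k(y_k,j)B_{n_k,\theta}(y_k+j).
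\end{equation}
The same formula, with $\ind_F$ and $|\kappa_k|$, gives the $k$th part of $\E T_F^*(Y_m)$. Let $\tau:=2\sqrt{\ell/N}\le\beta/2$, and call $z$ \emph{near} if $|z/n_k-\theta|\le\tau$.

For near $z$, put $u:=z/n_k$ and $t:=\operatorname{logit}\theta-\operatorname{logit}u$. Then $\varphi_u(t)=\theta-u$ and
\[
\kappa_k(z,j)B_{n_k,\theta}(z+j)=d_j(u)e^{jt}B_{n_k,\theta}(z).
\]
Moreover $b|t|\le Cb\tau\le C/\sqrt\ell$, so that $|\sinh(bt)|\le e^{-1}$. Therefore
\[
\Big|\sum_jd_j(u)e^{jt}-(\theta-u)\Big|\le\sum_{i>\ell}\gamma_i^*e^{-i}\le Ce^{-\ell},\qquad\sum_j|d_j(u)|e^{jt}\le\frac Cb,
\]
the second bound by \eqref{eq:dstar}. This proves \eqref{eq:size} and \eqref{eq:bias} for the terms with near $y_k$.

If $z$ is not near, then $|(z+j)/n_k-\theta|\ge\tau/2$ for all $|j|\le\ell b$. By \eqref{eq:hoeff}, the sum of $B_{n_k,\theta}(z+j)$ over these $z$ is at most $2e^{-4\ell}$. The remaining terms of \eqref{eq:shift} thus have absolute sum at most $Ce^{-4\ell}\sum_jd_j^*\le Ce^{-4\ell}/b$. The remaining terms of $\E[(p_{km}-P_{km})v(Y_m)]$ have absolute sum at most $2e^{-4\ell}$.
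\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
If $H>M$, then $\eps^2\le2(1+H)\ell^2/(NM)$, and Proposition~\ref{P1} applies. So let $H\le M$. We bound the three terms in \eqref{eq:comp} for $R:=U^{\mathcal A}-U^0$.

\smallskip\noindent\emph{Step 1: Decomposition.} For a non-random rule $A$, put $I_m^A:=\ind_{A_m}(Y_m)$ and
\[
Z_m^A:=\sum_kq_k\big((p_{km}-P_{km})v^A_{m,q}(Y_m)-T_kv^A_{m,q}(Y_m)\big),\qquad W_m^A:=I_m^A+b\,T^*_{A_m}(Y_m).
\]
Since $S=S(\hat A)$,
\begin{equation}\label{eq:dec}
MR(q)=\sum_{m\in S}(X_m-2\langle q,p_m\rangle)\big(w(q,P_m)-w(q,p_m)\big)+2\sum_{m=1}^LZ_m^{\hat A}.
\end{equation}
Conditioning on $(Y,\xi)$ shows that the first sum has second moment at most $CM\E D^2\le CM/b^2$.

Let $\tilde Z_m^A$ be $Z_m^A$ with $p_{km}-P_{km}$ replaced by zero whenever its modulus exceeds $\tau=2\sqrt{\ell/N}$. This changes the second sum in \eqref{eq:dec} by at most $CM$, and only on an event of probability at most $2KLe^{-4\ell}$. The change has second moment at most $C/N\le C/b^2$. Since $b\tau\le2$ and $be^{-\ell}\le1/L$, Lemma~\ref{L3} and \eqref{eq:hoeff} give
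\begin{equation}\label{eq:mom}
|b\tilde Z_m^A|\le CW_m^A\le C,\qquad\E W_m^A\le C(\E I_m^A+1/L),\qquad|\E\,b\tilde Z_m^A|\le C/L.
\end{equation}

\smallskip\noindent\emph{Step 2: All rules at once.} Let $V_m^A$ be a fixed coordinate of $b\tilde Z_m^A$, or its negative. By \eqref{eq:mom}, $\E(V_m^A)^2\le C_1(\E I_m^A+1/L)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we find a constant $s_0>0$ such that, for $0<s\le s_0$,
\[
\E\exp(sV_m^A-4C_1s^2I_m^A)\le1+\frac CL+s^2\big(-4C_1+2C_1+32C_1^2s^2\big)\E I_m^A\le1+\frac CL.
\]
By independence of the markers, $\E\exp(s\sum_mV_m^A-4C_1s^2|S(A)|)\le C$. We sum over $A\in\mathcal A$ and keep only the term $A=\hat A$, for which $|S(A)|=M$. Doing so for both signs gives
\[
\E\exp\Big(s\Big|\sum_mV_m^{\hat A}\Big|\Big)\le C\exp(H+4C_1s^2M).
\]
Take $s:=s_0\sqrt{(1+H)/(2M)}\le s_0$. The right hand side is then at most $e^{C(1+H)}$. Any $Z\ge0$ with $\E e^Z\le e^a$ has $\P(Z>a+x)\le e^{-x}$, and so $\E Z^2\le2a^2+4$. Hence $\E(\sum_mV_m^{\hat A})^2\le CM(1+H)$. Together with Step~1,
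\[
\E|R(q)|^2\le\frac{C(1+H)}{Mb^2}.
\]

\smallskip\noindent\emph{Step 3: The Lipschitz constant.} By \eqref{eq:UA}, $R$ is $\Delta$-Lipschitz with
\[
\Delta:=C\Big(D+\frac{\bar W}b\Big),\qquad\bar W:=\frac1M\sum_{m=1}^LW_m^{\hat A}.
\]
For a small constant $s_1>0$, \eqref{eq:mom} yields
\[
\E\exp(s_1W_m^A-I_m^A)\le1-(1-e^{-1})\E I_m^A+2s_1\E W_m^A\le1+C/L.
\]
As in Step~2, $\E\exp(s_1M\bar W)\le Ce^{H+M}\le Ce^{2M}$. Thus $\P(\bar W>x)\le Ce^{-M(s_1x-2)}$ and $\E\bar W^2\le C$. With Lemma~\ref{L2}, and since $b$ is large and $\eps$ is small,
\[
\E\Delta^2\le\frac C{b^2},\qquad\P(\Delta>\lambda)\le e^{-cNM}+Ce^{-cMb}\le\frac C{Mb^2}.
\]
The theorem now follows from \eqref{eq:comp} and $b^{-2}\le4\ell^2/N$.
\end{proof}

\subsection{A minimax lower bound}
The term $H/(NM)$ in Theorem~\ref{T1} cannot be removed by any estimator, even one that uses the entire database.

\begin{theorem}[Lower bound]\label{T2}
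Let $K=2$, $N_1=N_2=N$, $\beta=1/8$ and $\lambda=1/32$. There are absolute constants $c,C$ with the following property. If $N\ge C$, $L\ge CM$ and $C\le H\le M\log(L/M)$, there is a set $\mathcal A$ of at most $e^H$ rules such that every estimator $Q=Q(Y,S,(X_m)_{m\in S})$ satisfies
\[
\sup\E|Q-q|^2\ge c\min\Big(1,\frac H{NM}\Big).
\]
The supremum is over $q\in\mathbb S^\circ$, over $p$ satisfying Assumption~\ref{A1}, and over procedures compatible with $\mathcal A$ for which $\P(\mathcal I)=1$.
\end{theorem}

\begin{remark}[Undocumented panels]
For $H=M\log(L/M)$, the bound is of order $\min(1,\eps^2)$ and matches Proposition~\ref{P1}. So if nothing is known about the selection, the plug-in estimator cannot be improved in order. The least favourable procedures depend on $p$. They represent outside knowledge that entered the selection without being reported.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{T2}]
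Put
\[
G:=\lfloor\tfrac13\min(L/M,e^H)\rfloor,\qquad r:=\min\big(M,\lfloor H/\log(eG)\rfloor\big),\qquad a:=\lfloor M/r\rfloor.
\]
Then $G$ is as large as we wish, $r\ge1$, $r\log G\ge cH$ and $M/2\le ra\le M$. Form $rG$ disjoint groups of $a$ markers each. At least $M$ markers remain. They get frequencies $(1/2,1/2)$, and $M-ra$ of them are set aside as padding. Let $\mathcal A$ consist of the rules that accept $r$ of the groups and the padding, whatever the counts. Then $\log|\mathcal A|=\log\binom{rG}r\le r\log(eG)\le H$.

All markers of a group get the frequencies $(\theta,1/4)$, where $\theta$ is drawn uniformly from $[5/8,7/8]$, independently for each group. At least half of any admissible panel then has frequency difference at least $3/8$, so $\mathcal I$ holds. The pooled count of a group in population~1 is $\Bin(\nu,\theta)$ with $\nu:=2Na$. Let $\hat\theta$ be the pooled frequency, and call the group \emph{typical} if $\hat\theta\in[11/16,13/16]$. For large $N$, this has probability at least $1/8$. Set
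\[
\delta^2:=\min\Big(2^{-10},\frac{\log G}{74\nu}\Big),\qquad q_1^{(0)}:=\frac12,\qquad q_1^{(1)}:=\frac1{2(1+\delta)}.
\]
For large $N$ and $G$ we have $\nu\delta^2\ge2$.

For a typical group, let $\rho_0$ be the uniform density on $[\hat\theta,\hat\theta+\delta]$, and let $\rho_1$ be its image under $\theta\mapsto\frac14+(1+\delta)(\theta-\frac14)$. Both are bounded by $1/\delta$ and supported in $[\hat\theta,\hat\theta+2\delta]\subseteq[5/8,7/8]$. By construction,
\begin{equation}\label{eq:same}
\text{the law of }\ \tfrac14+q_1^{(i)}(\theta-\tfrac14)\ \text{ under $\rho_i$ is the same for }i=0,1.
\end{equation}
The posterior density $\pi$ of $\theta$ given $Y$ is proportional to $\exp(-\nu\,{\rm KL}(\hat\theta,\theta))$ on $[5/8,7/8]$. Here the relative entropy of the two Bernoulli laws satisfies
$2(\theta-\hat\theta)^2\le{\rm KL}(\hat\theta,\theta)\le(\theta-\hat\theta)^2/(\theta(1-\theta))$. The normalising integral is therefore at most $\sqrt{2/\nu}$, and ${\rm KL}\le37\delta^2$ on the support of $\rho_i$. Hence
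\[
\frac{\rho_i}{\pi}\le\frac1\delta\sqrt{\frac2\nu}\;e^{37\nu\delta^2}\le\sqrt G.
\]

In scenario $i\in\{0,1\}$, the IA is $q^{(i)}$. Each typical group is marked independently with probability $\rho_i(\theta)/(\sqrt G\,\pi(\theta))$. The panel consists of the padding and the first $r$ marked groups, or of the padding and the first $r$ groups if fewer than $r$ are marked. For fixed $p$, this is a selection procedure compatible with $\mathcal A$.

Given $Y$, typical groups are marked independently with probability $G^{-1/2}$ in both scenarios. Given $Y$ and the marks, the parameters of the marked groups are independent with densities $\rho_i$. The expression in \eqref{eq:same} is the success probability of the test genotypes in the group. So the laws of $(Y,S,(X_m)_{m\in S})$, restricted to the event that at least $r$ groups are marked, agree in the two scenarios. The number of marked groups is binomial with mean at least $r\sqrt G/8\ge8r$. By Chebyshev's inequality, this event has probability at least $5/6$. The two Bayes risks thus add up to at least
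\[
\frac56\cdot\frac{|q^{(0)}-q^{(1)}|^2}2\ge c\delta^2\ge c\min\Big(1,\frac{r\log G}{NM}\Big)\ge c\min\Big(1,\frac H{NM}\Big).\qedhere
\]
\end{proof}

\subsection{An exact correction for rankings}
Theorem~\ref{T1} needs the counts of the rejected candidates. For rankings we can do without them, and with a weaker condition on $N$.

\begin{definition}[Rankings]
In a \emph{ranking}, the candidates are divided into fixed windows (possibly just one). From each window, a prescribed number of markers with the largest scores $s_m(Y_m)$ is selected, with ties broken by index. The functions $s_m:\Gamma\to\mathbb R$ are known. The ranking is \emph{quasi-convex} if every sublevel set of every $s_m$ meets each axis-parallel line of $\Gamma$ in a (possibly empty) interval.
\end{definition}

For $m\in S$, let $A_m$ be the set of counts with which $m$ would beat all rejected candidates of its window. It is determined by the cut-off, i.e.\ by the score and index of the best rejected candidate. We leave out one reference allele from each population, and use the marker only if it would be selected whatever these $K$ alleles are. With $\omega_m(z):=\prod_kP_{km}^{z_k}(1-P_{km})^{1-z_k}$, define
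\begin{equation}\label{eq:psi}
\psi_m(\eta):=\sum_{\substack{z\in\{0,1\}^K:\\ Y_m-z+\{0,1\}^K\subseteq A_m}}\omega_m(z)\,(X_m-2\langle\eta,z\rangle)\,w\Big(\eta,\frac{Y_m-z}n\Big).
\end{equation}
Let $Q^{\rm rk}$ be a root of $U^{\rm rk}:=\frac1M\sum_{m\in S}\psi_m$.

\begin{theorem}[Rankings]\label{T3}\mbox{}
\begin{enumerate}
\item For every ranking, all $L,M,N$, all $q\in\mathbb S$ and all $p\in[0,1]^{K\times L}$ (without Assumption~\ref{A1}), we have $\E U^{\rm rk}(q)=0$. For $0<\gamma<1$, the set
\[
\Big\{\eta\in\mathbb S:\ \max_k|U_k^{\rm rk}(\eta)|\le\frac4\beta\sqrt{\frac{2\log(2K/\gamma)}M}\Big\}
\]
contains $q$ with probability at least $1-\gamma$.
\item If Assumption~\ref{A1} holds, the ranking is quasi-convex, and $N\ge C_0\log(eL/M)$ for a large constant $C_0$, then for all $q\in\mathbb S$
\[
\E\big[|Q^{\rm rk}-\hat q|^2;\mathcal I\big]\le\frac CM\sqrt{\frac{\log(eL/M)}N}.
\]
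\end{enumerate}
\end{theorem}

\begin{remark}[The condition on $N$]
The order of this condition is needed by all estimators that see only the counts on the panel, the cut-off score and the test genotypes (but not the marker indices). Let $K=2$, $N_1=N_2$, and rank by $P_{1m}-P_{2m}$. Compare $p_m=(3/4,1/4)$, $q_1=3/4$ with $p_m=(5/8,3/8)$, $q_1=1$. The test genotypes are $\Bin(2,5/8)$ in both cases. If $L\ge10M(8/5)^{4N}$, then by Chebyshev's inequality more than $M$ candidates have the counts $(2N,0)$, with probability at least $7/8$. On this event, the two cases give the same data in law.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{T3}]
Let $\mathcal G$ be generated by $S$ and $(Y_m)_{m\notin S}$. For a possible panel $S_0$ and given counts outside $S_0$, the event $\{S=S_0\}$ equals $\bigcap_{m\in S_0}\{Y_m\in A_m\}$. Given $\mathcal G$, the variables $X_m,Y_m$, $m\in S$, are therefore independent. Each $X_m$ has its original law, and each $Y_m$ has its original law conditioned on $A_m$.

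For 1., fix $m$ and treat $A_m=F$ as non-random. Under the original law, write $Y_m=Y'+Z$ with independent $Y'_k\sim\Bin(n_k-1,p_{km})$ and $Z_k\sim\Bin(1,p_{km})$. Given $Y_m$, the vector $Z$ has weights $\omega_m$. Since $Y'+\{0,1\}^K\subseteq F$ implies $Y_m\in F$,
\[
\E[\psi_m(q);Y_m\in F]=\E\big[(X_m-2\langle q,Z\rangle)\,w(q,Y'/n);\,Y'+\{0,1\}^K\subseteq F\big]=0.
\]
The last step holds because $X_m-2\langle q,Z\rangle$ is centred and independent of $Y'$. Given $\mathcal G$, the $\psi_m(q)$ are thus independent and centred, with coordinates bounded by $4/\beta$. Hoeffding's inequality completes the proof of 1.

For 2., call $m\in S$ \emph{fragile} if $Y_m+\{-1,0,1\}^K\not\subseteq A_m$. We first show that
\begin{equation}\label{eq:fragile}
\P(m\text{ is fragile}\mid\mathcal G)\le C\,\E\big[|P_m-p_m|\,\big|\,\mathcal G\big].
\end{equation}
Again fix $A_m=F$ and work under the original law. We must bound the total probability of all $y\in F$ with $y+\{-1,0,1\}^K\not\subseteq F$ by $C\E[|P_m-p_m|;Y_m\in F]$. For those with $|y/n-p_m|>\beta/2$, this is Markov's inequality.

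For any other such $y$, walk to a neighbour outside $F$ by changing one coordinate at a time. Since $N$ is large, all points of the walk have $l$th coordinate in $[\beta n_l/4,(1-\beta/4)n_l]$ for every $l$. One of them, $y'$, satisfies $y'\in F$, while $y'-e_k$ or $y'+e_k$ lies in $\Gamma\setminus F$ for some $k$. We have $\P(Y_m=y)\le C\P(Y_m=y')$, and each $y'$ arises from at most $3^K$ points $y$. So it suffices to bound the total probability of these $y'$.

Fix $k$ and consider the case $y'-e_k\notin F$; the other is symmetric. By quasi-convexity, $\Gamma\setminus F$ meets each line in direction $e_k$ in an interval. So the line contains at most one such $y'$, and all its points from $y'$ upwards belong to $F$. With $\theta=p_{km}$, de Moivre's identity reads
\[
z(1-\theta)B_{n_k,\theta}(z)=\sum_{i\ge z}(i-n_k\theta)B_{n_k,\theta}(i).
\]
For $z=y'_k\ge\beta n_k/4$, it gives $B_{n_k,\theta}(z)\le4\beta^{-2}\sum_{i\ge z}|i/n_k-\theta|B_{n_k,\theta}(i)$. Summing over all lines, with their probabilities, proves \eqref{eq:fragile}.

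Now put $\chi_m:=|P_m-p_m|+1/N+\ind\{m\text{ is fragile}\}\le C$. If $m$ is not fragile, the sum in \eqref{eq:psi} runs over all $z$, and $\sum_z\omega_m(z)z=P_m$. In all cases, $\psi_m-g(\cdot,p_m,X_m)$ is therefore bounded by $C\chi_m$ and is $C\chi_m$-Lipschitz. We apply \eqref{eq:comp} with $R:=U^{\rm rk}-U^0$ and $\Delta:=\frac CM\sum_{m\in S}\chi_m$. By \eqref{eq:fragile},
\[
\E[\Delta\mid\mathcal G]\le C\big(1/N+\E[D\mid\mathcal G]\big),
\]
so $\E\Delta\le C\eps$ and $\E\Delta^2\le C\eps$ by Lemma~\ref{L2}. Given $\mathcal G$, the summands of $R(q)$ are independent and centred, and the $\chi_m$ are independent. Since $\chi_m^2\le C\chi_m$,
\[
\E|R(q)|^2\le\frac{C\eps}M,\qquad\E\big(\Delta-\E[\Delta\mid\mathcal G]\big)^2\le\frac{C\eps}M.
\]
By Jensen's inequality, the exponential bound of Lemma~\ref{L2} also holds for $\E[D\mid\mathcal G]$ in place of $D$. As $\eps$ is small, $\P(\E[\Delta\mid\mathcal G]>\lambda/2)\le e^{-cNM}\le C\eps/M$. Chebyshev's inequality now gives $\P(\Delta>\lambda)\le C\eps/M$, and 2.\ follows.
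\end{proof}

\section{Applications}

\subsection{Error bars after selection}
Our bounds show when the familiar error bars can be kept, provided that they are drawn around the corrected estimate. Let $\Pi$ be the orthogonal projection on $1^\perp$. For an estimator $Q$, put
\[
\hat J:=\frac1M\sum_{m\in S}\frac{\Pi[P_m][P_m]^\top\Pi}{\langle Q,[P_m]\rangle(1-\langle Q,[P_m]\rangle)}.
\]
Its inverse on $1^\perp$ is the plug-in version of the matrix $\Sigma-qq^\top$ of \cite{PR2022}.

\begin{corollary}[Central limit theorem after selection]\label{C1}
Fix $K,\beta,\lambda$ and $q\in\mathbb S^\circ$. Consider a sequence of models satisfying Assumption~\ref{A1}, with $M\to\infty$ and $\P(\mathcal I)\to1$. Assume one of the following:
\begin{enumerate}
\item $Q=Q^{\rm pl}$, the procedure is arbitrary, and $M\log(eL/M)=o(N)$;
\item $Q=Q^{\mathcal A}$, the procedure is compatible with a set $\mathcal A$ of at most $e^H$ rules, and $(1+H)\log^2(2LN)=o(N)$;
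\item $Q=Q^{\rm rk}$, the procedure is a quasi-convex ranking, and $\log(eL/M)=o(N)$.
\end{enumerate}
Then $\sqrt{2M}\,\hat J^{1/2}(Q-q)$ converges in law to the centred normal distribution with covariance $\Pi$.
\end{corollary}

\begin{proof}
In each case $\eps\to0$ and $Q-\hat q=o_P(M^{-1/2})$. Let $J$ be $\hat J$ with $(q,p_m)$ in place of $(Q,[P_m])$. On $\mathcal I$, its eigenvalues on $1^\perp$ lie in $[4\lambda,C]$. By Lemmas~\ref{L1} and~\ref{L2}, $\hat q-q=O_P(M^{-1/2})$ and $\hat J-J\to0$ in probability. With probability tending to one, $\hat q$ is interior and $\Pi U^0(\hat q)=0$. The derivative of $\Pi U^0$ at $q$ along $1^\perp$ is $-2J+O_P(M^{-1/2})$, and the second derivative is bounded. Hence $2J(\hat q-q)=\Pi U^0(q)+O_P(1/M)$. Given $(Y,\xi)$, the vector $\Pi U^0(q)$ has covariance $2J/M$ and is an average of independent, bounded, centred terms. Lindeberg's theorem, applied conditionally, finishes the proof.
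\end{proof}

\subsection{Selection procedures}\label{S32}
Theorem~\ref{T3} covers the usual single-marker scores. Write $\alpha=y/n$, and $\bar\alpha$ for the mean of its entries. The largest pairwise difference $\max_{k,l}|\alpha_k-\alpha_l|$ is convex in $\alpha$. So is the informativeness for assignment of \cite{Rosenberg2003}, being a mutual information. Nei's $F_{ST}$, set to zero for monomorphic markers, has the convex sublevel sets
$\{\frac1K\sum_k(\alpha_k-\bar\alpha)^2\le t\bar\alpha(1-\bar\alpha)\}$, $t\geq 0$.

Theorem~\ref{T1} covers panels that were assembled less formally. For an arbitrary score, a non-empty top list of any length is the set accepted by a rule, and this rule is determined by the index and the counts of the last marker on the list. Since unions of rules are rules, we obtain the following bounds.
\begin{enumerate}
\item Let the panel be a union of $r$ non-empty top lists, e.g.\ one for each pair of populations, with scores taken from a catalogue of $G$ functions. The scores and the lengths of the lists may be chosen after seeing the database. Then $H=r\log(GL|\Gamma|)$ is admissible.
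\item If, in addition, at most $r'$ markers are added or removed for undocumented reasons, $H$ increases by at most $r'\log(2L+1)$.
\item Let the panel consist of all candidates whose counts fall in one subset of $\Gamma$, chosen from the database in any way. Then $H=|\Gamma|\log2$ is admissible, whatever $M$ and $L$ are.
\end{enumerate}
In the first two cases, with $r,r',G$ bounded and $\max_kN_k=O(N)$, Corollary~\ref{C1} applies as soon as $N\gg\log^3(LN)$.

\section{Discussion}
\cite{PR2022} found that additional markers are worth more than additional reference individuals. For selected markers, this advice depends on the estimator. In the setting of Proposition~\ref{P1}, the bias of the plug-in estimator dominates its sampling error once $M\log(L/M)\gg N$, while the error bars continue to shrink. This range is relevant: for a panel of $56$ SNPs taken from, say, $10^6$ candidates, $M\log(L/M)$ is about $550$, whereas reference populations often have about $100$ individuals. Under the conditions of Theorems~\ref{T1} and~\ref{T3}, and if $H$ is small enough, the corrected estimators recover the full benefit of each marker. Theorem~\ref{T2} shows that this requires knowledge of how the panel was made. It is therefore worth publishing the scores and cut-offs along with a panel.

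Our results have several limits. We assume linkage equilibrium among all candidates, which is a stronger idealisation for a genome-wide screen than for the final panel. The constants depend on $K$, $\beta$ and $\lambda$, so the risk bounds do not cover rare alleles or populations whose differences tend to zero. We have not optimised these constants or run simulations, and the factor $\log^2(LN)$ in Theorem~\ref{T1} is large for current databases. The unbiasedness and coverage in Theorem~\ref{T3} hold for every $N$ and all frequencies, but that confidence set is conservative.

Two questions remain open. One is the logarithmic gap between Theorems~\ref{T1} and~\ref{T2}. The other concerns algorithms such as a greedy search, in which each choice depends on the counts of all earlier markers. Our rules may describe such an algorithm no more briefly than a list of its markers does. On the other hand, Theorem~\ref{T2} does not exclude a correction that makes use of the complete algorithm.

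\end{document}
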